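# Associative Compression of Probability Distributions: A Characterization of Gaussian Quadrature and a Lower Bound on the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional arithmetic adds two probability distributions by convolving them and compressing the result to at most $N$ atoms. This article asks which compressions make that addition associative on the class of distributions with all moments finite. Consider the scale-equivariant compressions that fix every distribution with at most $N$ atoms and are continuous at those distributions and at all atomless ones. We prove that exactly one of them is associative, namely Gaussian quadrature. Assuming only associativity and continuity at atomless distributions, we prove that the worst-case ratio of Wasserstein-1 error to standard deviation is at least $1/2$, however large $N$ is. A single atom at the mean achieves the ratio $1$.

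## 1 Introduction

A computer that calculates with probability distributions has to round its intermediate results. The convolution of two distributions with $N$ atoms can have $N^2$ atoms, so each addition is followed by a compression back to $N$ atoms. Bilgin, Hallqvist Elias, Selby and Stanley-Marbell [1] study this arithmetic for a divide-and-conquer compression that recursively splits a distribution at its mean. They find it accurate, and they remark that it is not associative. Their follow-up work [2] gives error bounds that grow with the size of the computation.

It is natural to ask whether another compression would restore associativity, and at what cost. The gain would be considerable. If a compression $\mathcal C$ makes addition associative for all operands, then

$$\mathcal C(\mathcal C\mu*\mathcal C\nu)=\mathcal C(\mu*\nu),\tag{1}$$

so a sum of any length, evaluated in any order, incurs the error of just one compression.

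One solution is classical. Gaussian quadrature replaces a distribution by one with at most $N$ atoms and the same first $2N-1$ moments [3, 4]. It satisfies (1) because the moments of a convolution are determined by those of its factors. To our knowledge, the converse question has not been considered. Thapa et al. [5] express order independence of stepwise compression as a congruence condition in a commutative monoid, and apply this to the fusion of Gaussian mixtures.

The closest mathematical work concerns homomorphisms of the convolution semigroup. Building on results of Halász and of Ruzsa and Székely [6], Mattner [7, 8] proved that every continuous homomorphism from the distributions with all moments into a Hausdorff topological group factors through the cumulants. Related characterizations of real additive statistics are due to de la Cerda [9] and to Fritz, Mu and Tamuz [10]. These results do not apply to (1), because the operation induced on compressed distributions is unknown and is not assumed to permit cancellation. The distinction matters: the value of the characteristic function at one point can be updated exactly under convolution, but it is not a function of the cumulants.

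### 1.1 Contributions

The article characterizes Gaussian quadrature by associativity, continuity, scale equivariance and exactness on $N$-atom distributions. None of these assumptions asks that a moment be preserved.

It also shows that, for compressions continuous at atomless distributions, associativity rules out a uniformly small relative error. The mean-split algorithm of [1] has this continuity, and its relative error tends to zero uniformly. No compression that keeps both properties can be associative.

Both results rest on structure theorems for finite-dimensional statistics that can be updated exactly under convolution (Theorems 4.1 and 4.2). Unlike Mattner's theorem, these require no group law. They do require finite dimension and a stronger form of continuity, so they do not contain his theorem.

### 1.2 Theoretical main results

Let $\mathcal M_\infty$ be the set of probability measures on $\mathbb R$ with all moments finite, where convergence means convergence in $W_p$ for every finite $p$. Let $\mathcal D_N$ be the set of those supported on at most $N$ points.

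A *compression of size $N$* is a map $\mathcal C:\mathcal M_\infty\to\mathcal D_N$ with $\mathcal C\circ\mathcal C=\mathcal C$. We call it

- *associative* if $\mu\oplus\nu:=\mathcal C(\mu*\nu)$ is an associative operation on $\mathcal M_\infty$;
- *scale-equivariant* if it commutes with the dilations $x\mapsto ax$, $a>0$;
- *continuous at $\mu$* if $\mu_k\to\mu$ in $\mathcal M_\infty$ implies $\mathcal C\mu_k\to\mathcal C\mu$ weakly.

Associativity is required for all operands, including uncompressed ones. In this form it is equivalent to (1), by Lemma 3.1. We write $G_N$ for $N$-point Gaussian quadrature.

**Theorem 1.1.** *Let $\mathcal C$ be a scale-equivariant compression of size $N$ that fixes every element of $\mathcal D_N$. Assume that $\mathcal C$ is continuous at every atomless distribution and at every element of $\mathcal D_N$. Then $\mathcal C$ is associative if and only if $\mathcal C=G_N$.*

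For the Gaussian distribution, the $W_1$ error of $G_N$ is at least of order $N^{-1/2}$ (Example 4.1). This is the rate of Monte Carlo with $N$ samples.

The second result needs neither scale equivariance nor any assumption on $\mathcal D_N$. Let $\operatorname{sd}(\mu)$ denote the standard deviation.

**Theorem 1.2.** *Let $\mathcal C$ be an associative compression of any size that is continuous at every atomless distribution. Then*

$$\sup_{\mu\in\mathcal M_\infty\ \mathrm{atomless}}\frac{W_1(\mu,\mathcal C\mu)}{\operatorname{sd}(\mu)}\ge\frac12 .$$

The associative compression $\mu\mapsto\delta_{\bar\mu}$, where $\bar\mu$ is the mean, has ratio at most $1$. Additional atoms therefore gain at most a factor of two in the worst case.

The proofs begin with compound Poisson distributions, where the perturbations that $\mathcal C$ ignores form a linear space of finite codimension. Continuity forces this space to contain all sufficiently high frequencies, which leads to Theorem 1.2. Scale equivariance then leaves only a finite set of cumulants. Finally, a topological argument gives two positivity conditions on this set, and we show that only $\{1,\dots,2N-1\}$ is possible.

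### 1.3 Outline of the article

Section 2 fixes notation and states the classical results that we use. Section 3 passes from compressions to finite-dimensional statistics. Section 4 proves the structure theorems and the main results. Section 5 comments on the assumptions and lists open questions.

## 2 Notation, definitions and prerequisites

We write $\hat\mu(t)=\int e^{itx}\,d\mu(x)$, and $S_a\mu$ for the image of $\mu$ under $x\mapsto ax$. The centered Gaussian distribution with variance $h$ is $\gamma_h$. The space of real Schwartz functions is $\mathcal S$, and we identify a function with the measure that has it as density.

### 2.1 Wasserstein spaces and cumulants

Convergence in $\mathcal M_\infty$ is equivalent to weak convergence together with convergence of all moments. Convolution and dilation are continuous for this convergence.

The cumulants $\kappa_j$ are additive under convolution and satisfy $\kappa_j(S_a\mu)=a^j\kappa_j(\mu)$. The first $d$ cumulants and the first $d$ moments determine each other polynomially. For a finite index set $J$ we put $\kappa_J=(\kappa_j)_{j\in J}$. For a given $d\ge2$ we put $\kappa=(\kappa_1,\dots,\kappa_d)$ and

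$$\mathcal K=\{\kappa(\mu):\mu\in\mathcal M_\infty\text{ has infinite support}\}\subset\mathbb R^d .$$

**Lemma 2.1.** *The set $\mathcal K$ is open and connected. Near each of its points, $\kappa$ has a continuous right inverse whose values are atomless.*

*Proof.* In moment coordinates $\mathcal K$ is convex. Let $\mu$ have infinite support. For large $R$, the functions $1,x,\dots,x^d$ are linearly independent in $L^2(\mu|_{[-R,R]})$. Hence the measures $(1+P\mathbf 1_{[-R,R]})\mu$, with $P$ a small polynomial of degree at most $d$, realize all nearby moment vectors in a continuous way. This proves openness.

We may therefore lower $\kappa_2$ by a small $h$ and then convolve with $\gamma_h$. So $\mu$ can be chosen atomless, and then its perturbations are atomless too. ∎

For a finitely supported distribution $\alpha$, define the Appell polynomials $A_j^\alpha$ by

$$\frac{e^{tx}}{\int e^{ty}\,d\alpha(y)}=\sum_{j\ge0}A_j^\alpha(x)\frac{t^j}{j!}.\tag{2}$$

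The polynomial $A_j^\alpha$ is monic of degree $j$. For $j\ge1$ and $\nu\in\mathcal M_\infty$, comparison of formal power series gives

$$\int A_j^\alpha\,d\alpha=0,\qquad \frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\kappa_j\big((1-\varepsilon)\alpha+\varepsilon\nu\big)=\int A_j^\alpha\,d\nu .\tag{3}$$

### 2.2 Gaussian quadrature

For each $\mu\in\mathcal M_\infty$ there is exactly one $G_N\mu\in\mathcal D_N$ with the same moments of orders $1,\dots,2N-1$ [3]. Thus $G_N$ is a scale-equivariant compression that fixes $\mathcal D_N$ and satisfies (1).

It is also continuous everywhere. If $\mu$ has at least $N$ support points, the nodes are the simple zeros of an orthogonal polynomial whose coefficients depend continuously on the moments. The weights then solve a Vandermonde system. Otherwise, let $\omega$ be the monic polynomial with simple zeros at the atoms of $\mu$. If $\mu_k\to\mu$, then $\int\omega^2\,dG_N\mu_k\to0$. So $G_N\mu_k$ concentrates at these atoms, and integrating the Lagrange basis polynomials identifies the limiting weights.

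### 2.3 Results used without proof

We use three results from topology [11, 12].

- *Borsuk–Ulam.* A continuous map from a sphere in $\mathbb R^{D+1}$ to $\mathbb R^D$ takes equal values at some pair of antipodal points.
- *Invariance of domain.* A continuous injection of a connected open subset of $\mathbb R^m$ into $\mathbb R^m$ is an open embedding. It either preserves orientation everywhere or reverses it everywhere.
- *Parametric transversality.* If $0$ is a regular value of a smooth map $F(x,p)$, then it is a regular value of $F(\cdot,p)$ for almost every $p$.

We write $f[Z]$ for the divided difference of $f$ at $Z=(z_0,\dots,z_s)$, with repetitions allowed. The Hermite–Genocchi formula [13] states that

$$f[Z]=\frac1{s!}\,\mathbb E f^{(s)}(B),\qquad B=\sum_iU_iz_i,\tag{4}$$

where $(U_0,\dots,U_s)$ is uniform on the standard simplex.

Finally, let $F$ be holomorphic on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and map the upper half-plane into itself. Then $1/F$ is a Stieltjes function [14, Theorems 6.2 and 7.3]. Equivalently, there is a finite positive measure $\pi$ on $[0,1]$ such that

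$$\frac1{F(z)}=\int\frac{d\pi(p)}{1-p+pz}.\tag{5}$$

## 3 Associative compressions of distributions

The first lemma is an elementary fact about monoids; compare [5].

**Lemma 3.1.** *A compression is associative if and only if it satisfies (1) for all $\mu,\nu\in\mathcal M_\infty$.*

*Proof.* The identity $(\mu\oplus\nu)\oplus\delta_0=\mu\oplus(\nu\oplus\delta_0)$ reads $\mathcal C(\mu*\nu)=\mathcal C(\mu*\mathcal C\nu)$. Applying it twice gives (1). Conversely, (1) and idempotence give $\mathcal C(\mu*\mathcal C\nu)=\mathcal C(\mu*\nu)$, so both bracketings of $\lambda\oplus\mu\oplus\nu$ equal $\mathcal C(\lambda*\mu*\nu)$. ∎

**Definition 3.1.** A *summary* is a map $\Psi:\mathcal M_\infty\to\mathbb R^D$ that is continuous at every atomless distribution and satisfies

$$\Psi(\mu)=\Psi(\nu)\ \Longrightarrow\ \Psi(\mu*\lambda)=\Psi(\nu*\lambda)\quad\text{for all }\lambda\in\mathcal M_\infty .$$

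It is *scalable* if $\Psi(\mu)=\Psi(\nu)$ also implies $\Psi(S_a\mu)=\Psi(S_a\nu)$ for all $a>0$.

The map

$$\iota:\mathcal D_N\to\mathbb R^{2N-1},\qquad \iota(\alpha)=\Big(\int(\arctan x)^j\,d\alpha\Big)_{j=1}^{2N-1},$$

is weakly continuous, and it is injective by the Vandermonde determinant. So if $\mathcal C$ is associative and continuous at atomless distributions, then $\iota\circ\mathcal C$ is a summary with $D=2N-1$. It is scalable if $\mathcal C$ is scale-equivariant.

**Example 3.1.** The mean-split algorithm $T(\cdot,n)$ of [1] splits the line at the mean and repeats this on the two conditional distributions, to depth $n$. It then moves the mass of each cell to its conditional mean. Every cell keeps its mass and mean, so $T(\cdot,n)$ is a scale-equivariant compression of size $2^n$. It is continuous at atomless distributions by induction on $n$, because no split point carries mass.

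Its relative error tends to zero uniformly. Let $X\sim\mu$, let $X_k$ be the conditional expectation of $X$ given its cell at depth $k$, and put $e_k=\mathbb E|X-X_k|$. The variable $X-X_k$ does not change sign within a cell of depth $k+1$, so $e_k=\mathbb E|X_{k+1}-X_k|$. Orthogonality of martingale increments gives $\sum_ke_k^2\le\operatorname{sd}(\mu)^2$. For $k\le n$ we also have $e_n\le e_k+\mathbb E|X_n-X_k|\le2e_k$. Hence

$$W_1(\mu,T(\mu,n))\le\frac{2\operatorname{sd}(\mu)}{\sqrt{n+1}} .$$

This crude bound already shows that Theorem 1.2 fails without associativity.

## 4 Analysis of associative compressions

### 4.1 Preliminary results

Fix a summary $\Psi$. Write $\mu\approx_h\nu$ if $\Psi(\mu*\gamma_h)=\Psi(\nu*\gamma_h)$, and $\mu\approx\nu$ if this holds for every $h>0$. Definition 3.1 gives the following facts.

- Both are equivalence relations. They are preserved under limits in $\mathcal M_\infty$ and under convolution with a common distribution.
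- If $\mu\approx_h\nu$, then $\mu\approx_{h'}\nu$ for all $h'\ge h$.
- If $\Psi(\mu)=\Psi(\nu)$, then $\mu\approx\nu$. The converse holds when $\Psi$ is continuous at $\mu$ and at $\nu$.
- If $\Psi$ is scalable, then $\approx$ is preserved under dilations.

For $g\in\mathcal S$, define a signed measure of total mass one by

$$\Pi(g)=e^{-\int g}\sum_{k\ge0}\frac{g^{*k}}{k!},\qquad \widehat{\Pi(g)}=\exp\big(\hat g-\hat g(0)\big).$$

Then $\Pi(f+g)=\Pi(f)*\Pi(g)$. For $g\ge0$, the measure $\Pi(g)$ is a compound Poisson distribution with cumulants $\int x^jg$, and it depends continuously on $g$. The perturbations that the summary ignores form the set

$$L=\big\{g\in\mathcal S:\ \Pi(f+tg)\approx\Pi(f)\text{ whenever }t\in\mathbb R,\ f\in\mathcal S,\ f\ge0,\ f+tg\ge0\big\}.$$

Fix a probability density $\rho\in\mathcal S$ such that $\hat\rho$ is nonnegative and supported in $[-1,1]$. One can take a multiple of $\phi^2$, where $\hat\phi$ is an even nonnegative bump function on $[-\frac12,\frac12]$.

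**Lemma 4.1.** *Every bounded set $\mathcal B\subset\mathcal S$ has a majorant, by which we mean a nonzero $w\in\mathcal S$ such that $|g|\le w$ for all $g\in\mathcal B$, and $\hat w$ is nonnegative and supported in $[-1,1]$.*

*Proof.* The function

$$U(x)=\mathbf 1_{[-1,1]}(x)+\sup\{|g(y)|:g\in\mathcal B,\ |y|\ge|x|-2\}$$

is even, bounded and rapidly decreasing. So $U*U*\rho$ lies in $\mathcal S$ and has Fourier transform $\hat U^2\hat\rho\ge0$. Restricting the last two factors to $[-1,1]$ gives $U*U*\rho\ge2|g|\int_{-1}^1\rho$ for all $g\in\mathcal B$. Take $w$ to be a suitable multiple of $U*U*\rho$. ∎

**Lemma 4.2.** *The set $L$ is a closed linear subspace of $\mathcal S$.*

*Proof.* The set $L$ is closed under scalar multiplication, so for sums and limits it suffices to check the defining condition at $t=1$.

Let $g,g'\in L$, $f\ge0$ and $f+g+g'\ge0$, and let $w$ be a majorant of $\{g\}$. For $0\le i\le m$, put $f_i=f+\frac1m w+\frac im(g+g')$. Then $f_i\ge w/m$, so

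$$\Pi(f_i)\approx\Pi(f_i+g/m)\approx\Pi(f_{i+1})\qquad(i<m).$$

Thus $\Pi(f_0)\approx\Pi(f_m)$, and letting $m\to\infty$ gives $\Pi(f)\approx\Pi(f+g+g')$.

Next let $g_k\in L$ converge to $g$, and let $f\ge0$ and $f+g\ge0$. After passing to a subsequence, $\{k(g_k-g)\}$ is bounded and has a majorant $w$. Then $\Pi(f+w/k)\approx\Pi(f+w/k+g_k)$, and we let $k\to\infty$. ∎

The next lemma takes the place of the missing cancellation law.

**Lemma 4.3.** *Let $(\ell_s)$ be a continuous, piecewise $C^1$ path in $L$, indexed by a compact interval. Suppose that $\mu_s\in\mathcal M_\infty$ satisfy $\mu_{s'}=\mu_s*\Pi(\ell_{s'}-\ell_s)$ for all $s,s'$. Then all the $\mu_s$ are $\approx$-equivalent.*

*Proof.* Let $w$ be a majorant of the derivatives of the path. If $|s-s'|\le\eta$, then $\eta w+\ell_{s'}-\ell_s\ge0$, and therefore

$$\mu_{s'}*\Pi(\eta w)=\mu_s*\Pi(\eta w+\ell_{s'}-\ell_s)\approx\mu_s*\Pi(\eta w).$$

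By transitivity, the two outer terms are equivalent for all $s,s'$. Let $\eta\to0$. ∎

**Lemma 4.4.** *The codimension of $L$ is at most $D$. Let $E$ be a complement of $L$ with a Euclidean norm, and let $w$ be a majorant of its unit ball. Then there is $r>0$ such that*

$$\Pi(rw+\theta)\not\approx\Pi(rw)\qquad\text{for all }\theta\in E\text{ with }0<\|\theta\|\le r.\tag{6}$$

*Proof.* First let $E$ be any finite-dimensional subspace with $E\cap L=\{0\}$, and let $w$ be a majorant of its unit ball. We claim that for some $r>0$, (6) holds in the stronger form with $\not\approx_r$.

If not, there are $r_k\to0$ and $\theta_k\in E$ with $0<\|\theta_k\|\le r_k$ and

$$\Pi(r_kw+\theta_k)\approx_{r_k}\Pi(r_kw).$$

We may assume that $\theta_k/\|\theta_k\|\to\theta$. Let $t>0$, $f\ge0$ and $f+t\theta\ge0$. Put

$$m_k=\lfloor t/\|\theta_k\|\rfloor,\qquad \eta_k=t\,\big\|\theta_k/\|\theta_k\|-\theta\big\| .$$

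For $0\le i\le m_k$, the vector $i\theta_k$ is within $\eta_k$ of the segment $[0,t]\theta$, so $f+\eta_kw+i\theta_k\ge0$. Convolving the relation above with $\Pi(f+\eta_kw+i\theta_k)$ for successive $i$ gives

$$\Pi\big(f+(\eta_k+r_k)w\big)\approx_{r_k}\Pi\big(f+(\eta_k+r_k)w+m_k\theta_k\big).$$

For each fixed $h>0$, this relation eventually holds with $\approx_h$. In the limit, $\Pi(f)\approx\Pi(f+t\theta)$. Exchanging $f$ and $f+t\theta$ covers negative $t$. So $\theta\in L$, a contradiction that proves the claim.

Now suppose that $\dim E=D+1$. Apply the Borsuk–Ulam theorem to $\theta\mapsto\Psi(\Pi(rw/2+\theta)*\gamma_r)$ on the sphere $\|\theta\|=r/2$. It gives a $\theta$ with $\Pi(rw/2+\theta)\approx_r\Pi(rw/2-\theta)$. Convolution with $\Pi(rw/2+\theta)$ yields $\Pi(rw+2\theta)\approx_r\Pi(rw)$, contrary to the claim. ∎

The last preliminary lemma passes from $L$ to arbitrary distributions. The difficulty is that their characteristic functions may vanish.

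**Lemma 4.5.** *Let $\mu,\nu\in\mathcal M_\infty$. If $(\nu-\mu)*g\in L$ for all $g\in\mathcal S$, then $\mu\approx\nu$.*

*Proof.* Fix $h>0$. For $s,t,b\in\mathbb R$ and $\varepsilon>0$, put

$$\lambda_s=\big((1-s)\mu+s\nu\big)*\gamma_h,\qquad F(s,t)=\varepsilon e^{itb}+\hat\lambda_s(t).$$

As a function of all four variables, $F$ has $0$ as a regular value. Indeed, $F=1+\varepsilon$ when $t=0$, and for $t\ne0$ the derivatives $\partial_\varepsilon F$ and $\partial_bF$ span $\mathbb C$ over $\mathbb R$. So for almost every $(\varepsilon,b)$, the zeros of $F$ in the $(s,t)$-plane are isolated. Fix such a pair. Since $|F|\to\varepsilon$ as $|t|\to\infty$, uniformly for $s\in[0,1]$, only finitely many zeros have $s\in[0,1]$.

Let $\mu_s=(\varepsilon\delta_b+\lambda_s)/(1+\varepsilon)$, and let $[s_0,s_1]\subset[0,1]$ be an interval on which $F$ has no zero. There $F$ is bounded away from zero and has bounded derivatives of every order. Hence $\hat g_s=\hat\gamma_h/F(s,\cdot)$ defines a continuous path in $\mathcal S$. The path

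$$\ell_s=\int_{s_0}^s(\nu-\mu)*g_u\,du$$

lies in $L$, because $L$ is closed. It satisfies $\hat\ell_s(0)=0$ and $\partial_s\hat\ell_s=\partial_sF/F$, so $\mu_{s'}=\mu_s*\Pi(\ell_{s'}-\ell_s)$. By Lemma 4.3, the class of $\mu_s$ is constant on $[s_0,s_1]$.

Since $\approx$ is preserved under limits, the class does not change at the finitely many exceptional values of $s$ either. So $\mu_0\approx\mu_1$. Letting $\varepsilon\to0$ with $b$ bounded gives $\mu*\gamma_h\approx\nu*\gamma_h$. Finally, let $h\to0$. ∎

### 4.2 General structure theorems

The proof of the first theorem hides a signed perturbation under a positive density. This device is in the spirit of the convolution quotient theorem of Ruzsa and Székely, as used in [7].

**Theorem 4.1.** *For every summary there is $\tau>0$ such that $L$ contains each $g\in\mathcal S$ with $\hat g=0$ on $[-\tau,\tau]$. Consequently, $\mu\approx\nu$ whenever $\hat\mu=\hat\nu$ on $[-\tau,\tau]$.*

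*Proof.* The second assertion follows from the first and Lemma 4.5. Take $E$, $w$ and $r$ from Lemma 4.4. Let $\Phi:\mathcal S\to E$ be the projection along $L$, which is continuous because $L$ is closed.

Suppose that the first assertion fails. For each integer $\tau\ge1$, choose $g\in\mathcal S$ with $\hat g=0$ on $[-\tau,\tau]$ and $\|\Phi g\|=2r$. For $0\le s\le1$ we have $\Pi(sg)=\delta_0+u_s$, where $\hat u_s=e^{s\hat g}-1$. Let $v$ be a majorant of the bounded family $(u_s)$. Choose $\eta>0$ with $\eta\int(1+|x|)^\tau v\le1/\tau$, and put

$$q(x)=\frac{\tau\rho(\tau x)+\eta v(x)}{1+\eta\int v}.$$

This is a probability density whose Fourier transform is nonnegative and supported in $[-\tau,\tau]$. In particular, $q*u_s=0$. Moreover, $\int|x|^pq\to0$ as $\tau\to\infty$, for every $p\ge1$. Choose $\varepsilon\in(0,1)$ with $\varepsilon v\le(1-\varepsilon)q$.

We build a path $\ell$ in $\mathcal S$ that starts at $0$ and has two smooth pieces. The first is given by

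$$\hat\ell_s=\log\Big(1+\frac s{1-s}\hat q\Big),\qquad0\le s\le1-\varepsilon,$$

and along it $\Pi(\ell_s)=(1-s)\delta_0+sq$. The second is $\ell_{1-\varepsilon}+sg$ for $0\le s\le1$, and along it

$$\Pi(\ell_{1-\varepsilon}+sg)=\varepsilon\delta_0+(1-\varepsilon)q+\varepsilon u_s .$$

Along the whole path, $\Pi(\ell)$ is therefore a probability measure, with density at most $2q$ away from the origin.

On the second piece $\Phi\ell$ moves a distance $2r$, so there is a first time at which $\|\Phi\ell\|=r$. Call the corresponding point $\ell^*$. Up to that time,

$$\Pi(\ell)*\Pi(rw-\Phi\ell)=\Pi(rw)*\Pi(\ell-\Phi\ell)$$

belongs to $\mathcal M_\infty$, and $\ell-\Phi\ell\in L$. Lemma 4.3 gives

$$\Pi(rw)\approx\Pi(\ell^*)*\Pi(rw-\Phi\ell^*).$$

As $\tau\to\infty$, we have $\Pi(\ell^*)\to\delta_0$ in $\mathcal M_\infty$. Along a subsequence, $\Phi\ell^*\to\theta$ with $\|\theta\|=r$. Hence $\Pi(rw)\approx\Pi(rw-\theta)$, which contradicts (6). ∎

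**Theorem 4.2.** *For every scalable summary there is a set $J$ of at most $D$ positive integers with the following properties. Here $\kappa$ and $\mathcal K$ refer to any fixed $d\ge2$ with $J\subset\{1,\dots,d\}$.*

1. *If $\kappa(\mu)=\kappa(\nu)$, then $\mu\approx\nu$.*
2. *If $\kappa(\mu)$ and $\kappa(\nu)$ lie in a connected subset of $\mathcal K$ on which the coordinates indexed by $J$ are constant, then $\mu\approx\nu$.*
3. *If $\mu$ and $\nu$ are joined by a continuous path in $\mathcal M_\infty$ on which $\kappa_J$ is constant, then $\mu\approx\nu$.*
4. *If $\mu\approx\nu$, then $\kappa_J(\mu)=\kappa_J(\nu)$.*

*Proof.* The space $L$ is invariant under dilations. By Theorem 4.1, it therefore contains every $g$ whose Fourier transform vanishes near $0$. A tempered distribution that annihilates $L$ thus has Fourier transform supported at $0$, and is a polynomial. These polynomials form a dilation-invariant space of dimension at most $D$, which must be spanned by monomials. Since $L$ is closed,

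$$L=\Big\{g\in\mathcal S:\int x^jg=0\text{ for all }j\in J\Big\}$$

for some $J\subset\{0,1,2,\dots\}$ with $\#J\le D$.

*Property 1.* If $\kappa(\mu)=\kappa(\nu)$, the moments of $(\nu-\mu)*g$ of orders $0,\dots,d$ vanish for every $g\in\mathcal S$. So Lemma 4.5 applies.

This also shows that $0\notin J$. Indeed, take $g\in\mathcal S$ with $\int g=1$ and vanishing moments of orders $1,\dots,d$. Then $\kappa(\Pi(f+tg))=\kappa(\Pi(f))$ for all admissible $f$ and $t$, so $g\in L$.

*Property 2.* By Property 1, $\approx$ induces an equivalence relation on $\mathcal K$. Choose a linear map $y\mapsto g_y$ from $\mathbb R^d$ to $\mathcal S$ with $\int x^jg_y=y_j$ for $1\le j\le d$. Let $v$ be a majorant of $\{g_y:|y|\le1\}$. Given $c\in\mathcal K$, openness of $\mathcal K$ lets us write $c=\kappa(\lambda*\Pi(\eta v))$ for some $\eta>0$ and $\lambda\in\mathcal M_\infty$. If $|y|\le\eta$ and $y_j=0$ for $j\in J$, then $g_y\in L$, and so

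$$\lambda*\Pi(\eta v+g_y)\approx\lambda*\Pi(\eta v).$$

The left side has cumulant vector $c+y$. The equivalence class is thus locally constant when the coordinates in $J$ are held fixed, and Property 2 follows.

*Property 3.* Convolve the path with $\gamma_h$, apply Property 2, and let $h\to0$.

*Property 4.* Take $E$, $w$ and $r$ from Lemma 4.4, and a ball in $\mathcal K$ centered at $c=\kappa(\Pi(rw))$. For small $a>0$ we can write $c=\kappa(\lambda*S_a\nu)$ with $\lambda\in\mathcal M_\infty$. Then $c'=\kappa(\lambda*S_a\mu)$ lies in the ball and is equivalent to $c$. Let $\theta$ be the element of $E$ with

$$\int x^j\theta=c_j'-c_j=a^j\big(\kappa_j(\mu)-\kappa_j(\nu)\big),\qquad j\in J .$$

For small $a$ we have $\|\theta\|\le r$, and $\kappa(\Pi(rw+\theta))$ lies in the ball. Its coordinates in $J$ agree with those of $c'$. Property 2 gives $\Pi(rw+\theta)\approx\Pi(rw)$, and (6) forces $\theta=0$. ∎

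### 4.3 Corollaries

*Proof of Theorem 1.2.* Let $K$ be the supremum in the theorem, and let $\tau$ be given by Theorem 4.1 for the summary $\iota\circ\mathcal C$. For $0<h<1$, put

$$\mu_0=\tfrac12(\delta_{-1}+\delta_1)*\gamma_h,\qquad \nu_0=\Big((1-h)\delta_0+\tfrac h2\big(\delta_{-1/\sqrt h}+\delta_{1/\sqrt h}\big)\Big)*\gamma_h .$$

Both have mean zero and variance $1+h$, so $\mu_0-\nu_0=f'''$ for some $f\in\mathcal S$. Moreover, $W_1(\mu_0,\nu_0)\to1$ as $h\to0$.

Choose $\chi\in\mathcal S$ with $\hat\chi=1$ on $[-1,1]$. Put $\chi_R(x)=\chi(x/R)/R$ and $u=f'''*\chi_R$. Then $\int u=0$, and moving the three derivatives onto $\chi_R$ shows that $\int(1+x^2)|u|=O(1/R)$. With $u^+$ and $u^-$ the positive and negative parts of $u$, define

$$\mu=\frac{\mu_0+u^-}{1+\int u^-},\qquad\nu=\frac{\nu_0+u^+}{1+\int u^+}.$$

These are atomless elements of $\mathcal M_\infty$, and they converge in $W_2$ to $\mu_0$ and $\nu_0$ as $R\to\infty$. Their difference is a multiple of $f'''-u$, so $\hat\mu=\hat\nu$ on $[-1/R,1/R]$.

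For $a=1/(R\tau)$, Theorem 4.1 gives $\mathcal CS_a\mu=\mathcal CS_a\nu$. The triangle inequality, divided by $a$, then yields

$$W_1(\mu,\nu)\le K\big(\operatorname{sd}(\mu)+\operatorname{sd}(\nu)\big).$$

Letting $R\to\infty$ and then $h\to0$ gives $1\le2K$. ∎

**Corollary 4.1.** *Let $\mathcal C_1,\mathcal C_2,\dots$ be associative, scale-equivariant compressions of arbitrary sizes, each continuous at every atomless distribution. Then there is an atomless $\mu\in\mathcal M_\infty$ such that $\mathcal C_k\mu$ does not converge weakly to $\mu$.*

*Proof.* The standard lognormal density and its product with $1+\sin(2\pi\log x)$ have the same moments [15]. By Theorem 4.2, each $\mathcal C_k$ gives them the same output. These outputs cannot converge to both. ∎

### 4.4 Uniqueness of Gaussian quadrature

To prove Theorem 1.1, we must identify the set $J$. Counting parameters determines only its size. The next two lemmas determine its elements. Put $\beta_p=(1-p)\delta_0+p\delta_1$.

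**Lemma 4.6.** *Let $Z=(z_0,\dots,z_s)$ have entries in $[0,1]$, not all equal, and let $j>s$. Then $A_j^{\beta_p}[Z]<0$ for some $p\in[0,1]$.*

*Proof.* The variable $B$ in (4) lies in $(0,1)$ almost surely. So $F(z)=\mathbb Ez^B$ maps the upper half-plane into itself and has a representation (5). As $z\downarrow0$, we have $F(z)\to0$ and $F(z)/z\to\infty$. Hence $F$ is not rational, and $\pi$ has infinite support.

By (2) and (4), $A_j^{\beta_p}[Z]=\frac{j!}{s!}\,q(p)$, where $q(p)$ is the coefficient of $t^{j-s}$ in

$$\frac{F(e^t)}{1-p+pe^t}.$$

By (5), the integral of this function against $d\pi(p)$ equals $1$ for all small complex $t$. Since $j-s\ge1$, it follows that $\int q\,d\pi=0$. Now $q$ is a polynomial with $q(0)=\mathbb EB^{j-s}/(j-s)!>0$, so it cannot vanish on the whole support of $\pi$. It must therefore take a negative value. ∎

Let $0=j_0<j_1<\dots<j_{2N-1}$ be integers. For $k\le N$, $x\in\mathbb R^k$ and a distribution $\alpha$ carried by $\{x_1,\dots,x_k\}$, define

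$$\Delta_k(\alpha;x)=\det\Big(A_{j_l}^\alpha(x_1),\,(A_{j_l}^\alpha)'(x_1),\,\dots,\,A_{j_l}^\alpha(x_k),\,(A_{j_l}^\alpha)'(x_k)\Big)_{l=0}^{2k-1}.$$

Here and below, some of the points may have weight zero. Consider the following conditions.

- $(\mathrm a_k)$ The function $\Delta_k$ does not take both positive and negative values.
- $(\mathrm b_k)$ For all distinct $x_1,\dots,x_{k-1}$ and every $\alpha$ carried by these points, the span of $A_{j_0}^\alpha,\dots,A_{j_{2k-1}}^\alpha$ contains a nonzero polynomial that is nonnegative on $\mathbb R$ and vanishes at $x_1,\dots,x_{k-1}$.

**Lemma 4.7.** *Let $N\ge2$, $j_1=1$ and $j_2=2$. If $(\mathrm a_N)$ and $(\mathrm b_N)$ hold, then $j_l=l$ for all $l$.*

*Proof.* We omit the superscript $\alpha$. At level $k$, write $m=j_{2k-2}$ and $n=j_{2k-1}$.

*Step 1: the conditions descend to smaller $k$.* Give $x_k$ weight zero. Laplace expansion along the last two columns shows that

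$$x_k^{1-m-n}\,\Delta_k\longrightarrow(n-m)\,\Delta_{k-1}\qquad\text{as }x_k\to\infty .$$

So the sign passes from $\Delta_k$ to $\Delta_{k-1}$. Since $\Delta_1=1$, we obtain $\Delta_k\ge0$ for all $k\le N$.

Now assume $(\mathrm b_k)$ with $k\ge3$. Give $x_{k-1}=y$ weight zero and let $y\to\infty$. Normalize the resulting polynomial $\sum_lc_lA_{j_l}$ by $\max_l|c_l|=1$. It has a double zero at $y$, so

$$\begin{aligned}c_{2k-2}A_m(y)+c_{2k-1}A_n(y)&=O(y^{m-1}),\\ c_{2k-2}A_m'(y)+c_{2k-1}A_n'(y)&=O(y^{m-2}).\end{aligned}$$

The determinant of this system is asymptotic to $(n-m)y^{m+n-1}$. By Cramer's rule, $c_{2k-2}$ and $c_{2k-1}$ tend to zero. A subsequential limit of the polynomials gives $(\mathrm b_{k-1})$.

*Step 2: the induction.* Let $2\le k\le N$, and assume that $j_l=l$ for $l\le2k-3$. Write

$$m=2k-2+a,\qquad n=2k-1+b,\qquad0\le a\le b .$$

We must prove that $a=b=0$. For $k=2$ we are given $a=0$.

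Let $Z=(x_1,x_1,\dots,x_k,x_k)$ with distinct $x_i$, and let $Y$ be $Z$ without its last entry. Replacing the columns of $\Delta_k$ by successive divided differences divides the determinant by $\prod_{i<l}(x_l-x_i)^4$. The first $2k-2$ polynomials are monic of degrees $0,\dots,2k-3$, so the new matrix is block triangular. Thus $\Delta_k\ge0$ becomes

$$A_m[Y]\,A_n[Z]-A_m[Z]\,A_n[Y]\ge0 .\tag{7}$$

By continuity, (7) also holds when some of the $x_i$ coincide.

*Step 3: $b$ is even.* Take $x_1=0$ and $\alpha=\delta_0$, so that $A_j(x)=x^j$. Divided differences of monomials are the complete homogeneous symmetric polynomials $H_i$, with $H_{-1}=0$. Using $H_i(Y)=H_i(Z)-x_kH_{i-1}(Z)$, we can write (7) as

$$H_a(Z)H_b(Z)-H_{a-1}(Z)H_{b+1}(Z)\ge0 .$$

At $x=(0,\dots,0,-1)$, the left side equals $(-1)^{a+b}(b-a+1)$. So $a$ and $b$ have the same parity, which settles the case $k=2$.

For $k\ge3$, take $x=(0,\dots,0,1,-1)$. Then $\sum_iH_i(Z)t^i=(1-t^2)^{-2}$. If $a$ and $b$ were odd, the left side would equal $-H_{a-1}(Z)H_{b+1}(Z)<0$. So $b$ is even, and $n$ is odd.

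*Step 4: $a=b=0$.* Take $x_1=0$, $x_2=1$, the remaining $x_i$ distinct in $(0,1)$, and $\alpha=\beta_p$.

Suppose that $k\ge3$, and let $P$ be the polynomial from $(\mathrm b_k)$. Since $n$ is odd and $P\ge0$, we have $P=cA_m+R$ with $\deg R\le2k-3$. We also have

$$P(x)=P_1(x)\prod_{i<k}(x-x_i)^2,\qquad P_1\ge0 .$$

So $\deg P\ge2k-2$, and $c>0$. Since $Y$ has $2k-1$ entries, $R[Y]=0$, and hence

$$cA_m[Y]=P[Y]=P_1(x_k)\ge0 .$$

Thus $A_m^{\beta_p}[Y]\ge0$ for every $p$, and Lemma 4.6 gives $a=0$.

For any $k\ge2$, we now have $A_m[Y]=1$ and $A_m[Z]=0$. So (7) says that $A_n^{\beta_p}[Z]\ge0$ for every $p$, and Lemma 4.6 gives $b=0$. ∎

*Proof of Theorem 1.1.* By Section 2.2 and Lemma 3.1, $G_N$ satisfies the assumptions and is associative. Conversely, let $\mathcal C$ be associative, and apply Theorem 4.2 to $\iota\circ\mathcal C$. Then $\#J\le2N-1$. Idempotence gives $\mathcal C\mu\approx\mu$, so

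$$\kappa_J(\mathcal C\mu)=\kappa_J(\mu)\qquad\text{for all }\mu\in\mathcal M_\infty .\tag{8}$$

Property 3 and the continuity assumption give the following principle.

> $(*)$ If $\mu$ and $\nu$ are each atomless or in $\mathcal D_N$, and are joined by a path on which $\kappa_J$ is constant, then $\mathcal C\mu=\mathcal C\nu$.

Let $\mathcal D_N^\circ$ be the set of elements of $\mathcal D_N$ with exactly $N$ atoms. The ordered locations and the first $N-1$ weights identify it, in its weak topology, with an open convex subset of $\mathbb R^{2N-1}$.

*Step 1: $\#J=2N-1$ and $1\in J$.* Since $\mathcal C$ fixes $\mathcal D_N$, principle $(*)$ forbids a nonconstant path in $\mathcal D_N$ on which $\kappa_J$ is constant. If $\#J<2N-1$, the constant rank theorem produces such a path at a point of $\mathcal D_N^\circ$ where $\kappa_J$ has maximal rank. If $1\notin J$, then $s\mapsto\delta_s$ is such a path. In view of (8), this proves the theorem for $N=1$. Assume from now on that $N\ge2$.

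*Step 2: $\mathcal C$ maps atomless distributions into $\mathcal D_N^\circ$.* Let $Q\subset\mathcal K$ be an open box, and let $Q_J\subset\mathbb R^{2N-1}$ be its projection onto the coordinates in $J$. For $y\in Q_J$, put $\sigma_Q(y)=\mathcal C\mu$, where $\mu$ is any atomless distribution with $\kappa(\mu)\in Q$ and $\kappa_J(\mu)=y$. This is well defined by Property 2 and continuous by Lemma 2.1. By (8), $\kappa_J\circ\sigma_Q$ is the identity, so $\sigma_Q$ is injective.

By invariance of domain, $\iota(\sigma_Q(Q_J))$ is open. If $\alpha\in\mathcal D_{N-1}$, some nonconstant nonnegative polynomial in $\arctan x$, of degree at most $2N-2$, vanishes on its support. Then $\iota(\alpha)$ lies on a supporting hyperplane of $\iota(\mathcal D_N)$, so it belongs to no open subset of $\mathbb R^{2N-1}$ contained in $\iota(\mathcal D_N)$. Therefore $\sigma_Q$ takes values in $\mathcal D_N^\circ$, as claimed.

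It follows that $2\in J$. Otherwise, $(*)$ applied to the path $s\mapsto\gamma_s$ would give $\mathcal C\gamma_1=\delta_0$. List $J\cup\{0\}$ as $j_0<\dots<j_{2N-1}$.

*Step 3: condition $(\mathrm a_N)$.* Each $\sigma_Q$ is an open embedding into $\mathcal D_N^\circ$. If two boxes overlap, their embeddings agree on a nonempty open set. Since $\mathcal K$ is connected, all the $\sigma_Q$ have the same orientation. They are right inverses of $\kappa_J$, so the Jacobian of $\kappa_J$ does not take both signs on the union of their images. This union is dense, because $\mathcal C(\alpha*\gamma_h)\to\alpha$ as $h\to0$ for each $\alpha\in\mathcal D_N^\circ$. Hence the Jacobian does not take both signs on $\mathcal D_N^\circ$.

To compute it, let $\alpha=\sum_ip_i\delta_{x_i}$ have arbitrary positive total mass, and define $\kappa_j$ for $j\ge0$ by $\log\int e^{tx}d\alpha=\sum_j\kappa_jt^j/j!$. Then $\kappa_0$ is the logarithm of the mass, and the other cumulants depend only on the normalized measure. At mass one,

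$$\partial_{p_i}\kappa_j=A_j^\alpha(x_i),\qquad\partial_{x_i}\kappa_j=p_i\,(A_j^\alpha)'(x_i).$$

So, up to a fixed sign, the Jacobian equals $p_1\cdots p_N\,\Delta_N(\alpha;x)$. Since $\Delta_N$ is continuous and symmetric in the $x_i$, condition $(\mathrm a_N)$ follows.

*Step 4: condition $(\mathrm b_N)$.* Let $\alpha$ have exactly $N-1$ atoms. Suppose that the span of the $A_j^\alpha$, $j\in J$, contains no nonzero nonnegative polynomial. By separation, $0$ is then interior to the convex hull of the curve $A(x)=(A_j^\alpha(x))_{j\in J}$. It is therefore interior to the convex hull of finitely many points $A(y_1),\dots,A(y_m)$.

For probability vectors $u$, put $\nu_u=u_0\gamma_1+\sum_{i=1}^mu_i\delta_{y_i}$. The affine map $u\mapsto\int A\,d\nu_u$ has surjective derivative and vanishes at some $u$ with positive entries. The function

$$F(\varepsilon,u)=\frac{\kappa_J\big((1-\varepsilon)\alpha+\varepsilon\nu_u\big)-\kappa_J(\alpha)}{\varepsilon}$$

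is polynomial, and $F(0,u)=\int A\,d\nu_u$ by (3). The implicit function theorem gives a path with constant $\kappa_J$ from $\alpha$ to a distribution with infinite support. By Lemma 2.1, that distribution shares its first $d$ moments with an atomless $\mu$, so a line segment extends the path to $\mu$. Now $(*)$ gives $\mathcal C\mu=\alpha$, contrary to Step 2.

The span therefore contains a nonzero polynomial $P\ge0$. By (3), $\int P\,d\alpha=0$, so $P$ vanishes at the atoms of $\alpha$. The case of zero weights follows by normalizing the coefficients of $P$ and passing to a limit. This proves $(\mathrm b_N)$.

Lemma 4.7 now gives $J=\{1,\dots,2N-1\}$. By (8), $\mathcal C\mu$ has the same first $2N-1$ moments as $\mu$. Hence $\mathcal C\mu=G_N\mu$. ∎

**Remark 4.1.** Moments of independent random variables multiply, so $G_N$ also satisfies (1) for multiplicative convolution. Under the assumptions of Theorem 1.1, associativity of addition thus implies associativity of multiplication.

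### 4.5 Examples

**Example 4.1.** The atoms of $G_N\gamma_1$ are the zeros of the Hermite polynomial $\mathrm{He}_N$. The function $u=e^{-x^2/4}\mathrm{He}_N$ solves $u''+(N+\frac12-\frac{x^2}4)u=0$. By Sturm comparison, its zeros are at least $\delta=\pi/\sqrt{N+1/2}$ apart.

In an interval of length $\delta$, the points within distance $t\le\delta/2$ of a zero have measure at most $2t$. So the distance to the nearest zero has integral at least $\delta^2/4$ over that interval. A lower Riemann sum for the Gaussian density gives

$$W_1(\gamma_1,G_N\gamma_1)\ge(1+o(1))\frac{\pi}{4\sqrt N}.$$

The empirical measure of $N$ Gaussian samples has expected error of order $N^{-1/2}$ [16], whereas optimal quantization achieves order $N^{-1}$ [17]. Under the assumptions of Theorem 1.1, associativity therefore forfeits the quadratic advantage over Monte Carlo that [1] reports for this distribution.

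**Example 4.2.** Neither assumption on $\mathcal D_N$ in Theorem 1.1 can be dropped. Let $N\ge2$, and fix a random variable $Y$ that takes exactly $N$ values and has mean zero and variance one. Let $M\mu$ be the distribution of $\bar\mu+\operatorname{sd}(\mu)Y$. Then $M$ is an associative, scale-equivariant and continuous compression, but it does not fix $\mathcal D_N$.

Now let $\mathcal C$ be the identity on $\mathcal D_N$ and equal to $M$ elsewhere. We check that $\mathcal C(\mathcal C\mu*\nu)=\mathcal C(\mu*\nu)$. This is trivial if $\mu\in\mathcal D_N$, and it follows from translation equivariance if $\nu$ is a Dirac measure. In the remaining cases, both convolutions lie outside $\mathcal D_N$ and have the same mean and variance. So $\mathcal C$ is associative, differs from $G_N$, and satisfies every assumption of Theorem 1.1 except continuity at $\mathcal D_N$.

## 5 Discussion and summary

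An associative compression that is continuous at atomless distributions sees those distributions only through a bounded range of frequencies. As a result, its worst-case relative error is at least $1/2$. If it is also scale-equivariant, it sees them only through finitely many moments. If in addition it fixes $\mathcal D_N$ and is continuous there, it is Gaussian quadrature.

### 5.1 Comments on the assumptions

Theorem 1.2 is a worst-case statement, and its proof uses small masses far out in the tails. It does not prevent an associative compression from being accurate on a restricted class of inputs. Likewise, the structure theorems use continuity along sequences with unbounded supports, so they do not cover compressions defined only for compactly supported distributions.

Scalability is needed in Theorem 4.2, as the summary $\mu\mapsto\hat\mu(1)$ shows. We do not know whether scale equivariance is needed in Theorem 1.1.

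### 5.2 Open questions

**Question 1.** Does Theorem 1.1 remain true without scale equivariance?

**Question 2.** How accurate can a continuous compression be if associativity is required only for operands in $\mathcal D_N$? The derivation of (1) in Lemma 3.1 is then unavailable, and the results of this article do not cover that case.

**Problem 1.** Determine the associative compressions of distributions on $\mathbb R^m$ for $m\ge2$.
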